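# Strong Structural Stabilizability Is ∀ℝ-Complete for Networks with Stable Nodes of Order at Most Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Kouvelas and Johansson gave a zero forcing condition for strong structural stabilizability of networks of stable nodes. The condition is sufficient in general and exact for scalar nodes. We show that the exact problem is $\forall\mathbb R$-complete once nodes of order three are allowed, the number of control nodes being unrestricted. This follows from a universality theorem. For every cone in the positive orthant given by strict integer polynomial inequalities, there is a zero/nonzero pattern that can lose stabilizability precisely when the decay rates of some marked scalar nodes lie in that cone. In particular, some patterns lose stabilizability only at doubly exponential weight ratios. We also replace the closed right half-plane by the open one, both in the assumption on the nodes and in the controllability requirement. Nodes of order at most four then realize every semialgebraic cone in the positive orthant defined over $\mathbb Q$. This problem is again $\forall\mathbb R$-complete, and some networks fail only for irrational weights. Below the orders three and four, respectively, the two problems lie in coNP.

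## I. Introduction

The weights of a large dynamical network are seldom known, whereas its wiring often is. Strong structural controllability asks whether the wiring guarantees controllability for all admissible weights. Although this question quantifies over real parameters, it is answered by coloring a graph.

One often knows more than the wiring. For example, each subsystem may be stable in isolation. Mousavi, Kouvelas and Johansson [1] introduced modal strong structural controllability to exploit such information. For a set $\Delta\subseteq\mathbb C$, they specify which nodes have no eigenvalue in $\Delta$ and ask whether all network eigenvalues in $\Delta$ are controllable. They prove that this holds when the control nodes form a zero forcing set of an associated $\Delta$-network graph. Their principal application is stabilizability, where $\Delta$ is the closed right half-plane. If all nodes are scalar and stable, the condition is also necessary.

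We ask how far this exact characterization extends to nodes of higher order. It turns out that the stability of third-order nodes already suffices to perform real arithmetic on the phases of an uncontrollable mode. An exact test must therefore decide arbitrary systems of polynomial inequalities, even though its input contains no numerical weights.

### A. Literature Review

Strong structural controllability originates in [2], and its connection with zero forcing was developed in [3], [4]. Without spectral information on the nodes, strong structural stabilizability coincides with strong structural controllability and is decided by two coloring processes [5]. Structured networks with dynamical nodes are treated in [6], also without spectral information.

Several neighboring problems are hard. Finding a smallest zero forcing set is NP-hard [4], and recognizing sign patterns that force full rank is coNP-complete [7]. For numerical plants, static output feedback stabilization was recently shown to be NP-hard [8], [9]. The known graphical conditions for a sparsity pattern to contain a stable matrix leave a gap, and the sufficient one is NP-complete to check [10]. That difficulty plays no role here, because our node patterns come from a fixed finite list and all contain stable matrices.

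Universality theorems go back to Mnëv [11] and Shor [12]; see also [13]. They imply $\exists\mathbb R$-hardness of the minimum rank of a sign pattern [14], a problem about kernels of large dimension. Our problem concerns a single eigenvector. We borrow two devices from this literature: reducing multiplication to addition and inversion [15], and forcing doubly exponential size by repeated squaring [16]. The new ingredient is the realization of this arithmetic through node stability alone.

### B. Main Contributions

All results concern networks in which no node has an eigenvalue in $\Delta$.

1. For the closed right half-plane, nodes of order at most three realize every cone of positive decay rates given by strict integer polynomial inequalities (Theorem 1). The weight ratio needed to destroy stabilizability can be doubly exponential in the number of nonzero entries, and this growth is optimal for such zero/nonzero patterns (Corollary 1).
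2. For the open right half-plane, nodes of order at most four realize exactly the semialgebraic cones in the positive orthant defined over $\mathbb Q$ (Theorem 2). Failure can thus require any prescribed positive algebraic weight ratio (Corollary 2).
3. The two decision problems are $\forall\mathbb R$-complete from orders three and four, respectively, and lie in coNP below these orders (Theorem 3). Both orders are therefore the least possible unless $\exists\mathbb R=\mathrm{NP}$.

The number of control nodes in our constructions grows with the instance.

### C. Outline

Section II fixes the notation and states the problems. Section III constructs the building blocks. Section IV proves the main results, and Section V concludes.

## II. Preliminaries

We write $\mathbb R_+=(0,\infty)$ and $\mathrm i=\sqrt{-1}$. For complex numbers, $z\sim w$ means that $z=cw$ for some nonzero real $c$. For $X\subseteq\mathbb R_+^m$, let $\operatorname{cone}(X)=\{\omega x:\omega>0,\ x\in X\}$. The set $X$ is a *cone* if $X=\operatorname{cone}(X)$; convexity is not required. Throughout, $\Delta$ is one of
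$$\Delta_c=\{s:\operatorname{Re}s\ge0\},\qquad \Delta_o=\{s:\operatorname{Re}s>0\}.$$

### A. Definitions

*Pattern matrices:* A pattern $\mathcal A$ has entries in $\{0,*,?\}$. Its class $\mathcal P(\mathcal A)$ consists of the real matrices that vanish at every $0$ and are nonzero at every $*$. A *zero/nonzero pattern* contains no $?$.

*Semialgebraic sets:* These are the sets defined by Boolean combinations of polynomial inequalities with integer coefficients.

*Circuit systems:* A positive circuit is a sequence of gates, each of which is an input $x_j$, the constant $1$, or the sum or product of two earlier gates. A *circuit system* $\Sigma$ is a positive circuit with inputs $x_1,\dots,x_m$, together with conditions $P<Q$ or $P=Q$ between gates. It is *strict* if it has no equalities. Its size $|\Sigma|$ counts gates and conditions, and $\operatorname{Sol}(\Sigma)\subseteq\mathbb R_+^m$ is its set of positive solutions.

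*Complexity classes:* A problem is in $\exists\mathbb R$ if it reduces in polynomial time to deciding whether a semialgebraic set is nonempty. The class $\forall\mathbb R$ consists of the complements of these problems. One has $\mathrm{NP}\subseteq\exists\mathbb R$, and the inclusion is widely believed to be strict.

**Proposition 1** ([11], [12]; see [13])**.** Given a list of ordered triples of indices, it is $\exists\mathbb R$-complete to decide whether there are points in the plane for which every listed triple forms a counterclockwise triangle.

### B. LTI Networks with $\Delta$-Stable Nodes

A network has dynamics $\dot x=Ax+Bu$, where $A\in\mathcal P(\mathcal A)$ is an $N\times N$ block matrix. The diagonal block $A_{kk}$ describes node $k$, and its size is the *order* of that node. The columns of $B$ are the unit vectors of all states of the *control nodes*.

A matrix is *$\Delta$-stable* if it has no eigenvalue in $\Delta$. Thus $\Delta_c$-stable means Hurwitz. We consider the class
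$$\mathcal S=\{A\in\mathcal P(\mathcal A):\text{every }A_{kk}\text{ is }\Delta\text{-stable}\}.$$
This is the $\Delta$-specified pattern class of [1] with characteristic vector $(*,\dots,*)$. It is invariant under positive scaling and under real diagonal similarity.

### C. Modal Strong Structural Controllability

Following [1], the network is *$\Delta$-SSC* if, for every $A\in\mathcal S$, all eigenvalues of $A$ in $\Delta$ are controllable. For $\Delta_c$ this is strong structural stabilizability.

It is convenient to work with $F=A^T$. By the Popov–Belevitch–Hautus test, the network fails to be $\Delta$-SSC exactly when it has a *witness*. This is a triple $(F,\lambda,\nu)$ such that
$$F^T\in\mathcal S,\qquad \lambda\in\Delta,\qquad F\nu=\lambda\nu,\qquad 0\ne\nu\in\mathbb C^N,$$
and $\nu$ vanishes on the control nodes.

**Definition 1.** Let nodes $1,\dots,m$ be scalar nodes with pattern $*$, called *marked nodes*. The *failure cone* of the network is
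$$\Phi=\{(-F_{11},\dots,-F_{mm}):(F,\lambda,\nu)\text{ is a witness}\}\subseteq\mathbb R_+^m .$$

Thus $\Phi$ consists of the decay rates of the marked nodes at which some choice of the remaining weights produces an uncontrollable eigenvalue in $\Delta$. The network is $\Delta$-SSC if and only if $\Phi=\emptyset$.

### D. Problem Formulation

*Problem 1:* Which sets occur as failure cones of networks with nodes of small order?

*Problem 2:* How hard is it to decide whether such a network is $\Delta$-SSC?

*Problem 3:* How complicated must the weights of a witness be?

## III. Clocked Networks and Gadgets

We specify a pattern by listing the rows of $\lambda\nu=F\nu$. Each $*$ denotes an independent nonzero real coefficient, and each state is identified with its entry in $\nu$.

All control nodes will be scalar, with an equation of one of the forms
$$\lambda\eta=*\eta+*\xi,\qquad \lambda\eta=*\eta+*\xi+*\xi'.$$
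The state $\eta$ occurs in no other equation. Since $\eta=0$ in a witness, these equations can be satisfied exactly when $\xi=0$ and $\xi\sim\xi'$, respectively. To *impose* one of these relations means to add the corresponding control node.

### A. The Clock and the Sources

The *clock* is a single node. For $\Delta_c$ it has order three and equations
$$\lambda r_0=*r_1,\qquad \lambda r_1=*r_0+*r_2,\qquad \lambda r_2=*r_0+*r_2+*h,\tag{1}$$
and we impose $r_2=0$. For $\Delta_o$ it has order four and equations
$$\lambda r_0=*r_1,\quad \lambda r_1=*r_2,\quad \lambda r_2=*r_0+*r_3,\quad \lambda r_3=*r_2+*r_3+*h,\tag{2}$$
and we impose $r_3=0$. The remaining clock states are called *active*.

A *source* is a scalar node with equation
$$\lambda z=*z+*r_0+*r_1.\tag{3}$$
The state $h$ is a *private* source, that is, a source reserved for one equation of one other node. The *signals* are the active clock states and the sources that are not private.

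A *clocked network* consists of the clock, some sources, and some of the gadgets defined below. Each gadget has one main node, whose equations involve only its own states, signals and private sources. Put
$$\lambda_0=\mathrm i\ \text{ for }\Delta_c,\qquad \lambda_0=e^{\mathrm i\pi/3}\ \text{ for }\Delta_o .$$

**Lemma 1.** Consider a clocked network.

(a) In every witness, $\lambda\in\{\omega\lambda_0,\omega\bar\lambda_0\}$ for some $\omega>0$. Moreover, $r_0\neq0$, every active state satisfies $r_j\sim\lambda^jr_0$, and every source is nonzero.

(b) Let $\lambda=\lambda_0$, and let $r_j=\lambda_0^j$ for the active states. Then the clock equations can be satisfied with a Hurwitz block and some $h\ne0$. Equation (3) can be satisfied with a negative diagonal entry for any prescribed $z\neq0$.

**Proof.** The active states lie on a cycle of the clock. Let $-k\ne0$ be the product of the coefficients on this cycle, and let $-a$ be the only nonzero diagonal entry. The characteristic polynomials of (1) and (2) are
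$$(s^2+k)(s+a)+g\qquad\text{and}\qquad(s^3+k)(s+a)+gs^2,\tag{4}$$
where $-g$ is the product of the coefficients on the other cycle of length at least two. A monic real polynomial without roots in $\Delta_o$ has nonnegative coefficients. In both cases $k$ is the coefficient of $s$, so $k>0$.

Suppose that all active states vanish. Since $\lambda$ is an eigenvalue of no node, all sources vanish, and then so do all gadget nodes. This gives $\nu=0$, a contradiction.

The active states therefore form an eigenvector of their cycle. Hence $\lambda^2=-k$ in case (1), and $\lambda^3=-k$ in case (2). Together with $\lambda\in\Delta$, this yields the assertions about $\lambda$ and the $r_j$. As $r_0$ and $r_1$ are linearly independent over $\mathbb R$, equation (3) excludes $z=0$. This proves (a).

For (b), give the last equation of the active cycle the coefficient $-1$ on $r_0$, and put $1$ on the rest of that cycle. Then $k=1$ and the active equations hold. Choose $(a,g)=(2,-1)$ in case (1) and $(a,g)=(1,3)$ in case (2). The polynomials (4) become
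$$s^3+2s^2+s+1\qquad\text{and}\qquad s^4+s^3+3s^2+s+1,$$
both of which are Hurwitz. Choose $h$ to cancel the one other nonzero term in the last clock equation.

Finally, let $z\ne0$. For all but at most two values of $a'>0$, the number $(\lambda_0+a')z$ lies outside $\mathbb R\cup\mathbb R\lambda_0$. It is then a combination of $r_0$ and $r_1$ with two nonzero real coefficients. ∎

Dividing $F$ by $\omega$, conjugating if necessary, and rescaling $\nu$, we may assume that $\lambda=\lambda_0$ and $r_0=1$. Such a witness is called *normalized*.

### B. Gadgets

Real numbers will be stored as phase differences. If $z,w\ne0$ and $w/z\notin\mathbb R$, there is a unique real number $\kappa(z,w)$ with
$$w\sim(\lambda_0+\kappa(z,w))\,z .$$
Let $\sigma=2\operatorname{Re}\lambda_0$, so that $\sigma=0$ for $\Delta_c$ and $\sigma=1$ for $\Delta_o$. Since $1/(\lambda_0+\kappa)\sim\bar\lambda_0+\kappa=\sigma-\lambda_0+\kappa$, we have
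$$\kappa(w,z)=-\sigma-\kappa(z,w).\tag{5}$$

We use three gadgets, each attached to given signals.

*Meter on $(z,w)$:* This is a scalar node with equation $\lambda\xi=*\xi+*w$. We impose $\xi\sim z$.

*Star on $(z_1,w_1),\dots,(z_k,w_k)$, where $k\in\{2,3\}$:* This is a node of order $k+1$ with a new private source $h'$ and equations
$$\lambda\xi_j=*\xi_j+*\xi_0+*w_j\quad(1\le j\le k),\qquad \lambda\xi_0=*\xi_1+\dots+*\xi_k+*h'.$$
We impose $\xi_0=0$, and $\xi_j\sim z_j$ for $j\ge1$.

*Ring on $(z_0,z_1,z_2,w)$:* This is a node of order three with equations
$$\lambda\xi_0=*\xi_0+*\xi_1,\qquad \lambda\xi_1=*\xi_1+*\xi_2,\qquad \lambda\xi_2=*\xi_0+*w.$$
We impose $\xi_j\sim z_j$ for $j=0,1,2$.

Given nonzero values of the signals, a gadget is *feasible* if its equations and imposed relations can be satisfied at $\lambda=\lambda_0$ with a $\Delta$-stable block. For a star we also require $h'\neq0$.

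**Lemma 2.**

(a) A meter is feasible if and only if $\kappa(z,w)$ exists and is positive. Its diagonal entry is then $-\kappa(z,w)$.

(b) If a star is feasible, then the numbers $a_j=\kappa(z_j,w_j)$ exist, and their sum $\tau$ satisfies $\tau>0$ for $\Delta_c$ and $\tau\ge0$ for $\Delta_o$. The converse holds when the $a_j$ are distinct and nonzero.

(c) Let $\Delta=\Delta_c$, and suppose that $t=\kappa(z_0,w)$ exists. A ring is feasible if and only if $x=\kappa(z_0,z_1)$ and $y=\kappa(z_1,z_2)$ exist, are positive, and satisfy
$$(xy-1)(x+y-t)>0,\qquad t(1-xy)<x+y.\tag{6}$$

**Proof.** (a) With diagonal entry $-a$, the equation and the imposed relation amount to $w\sim(\lambda_0+a)z$. As $a\ne0$, the node is $\Delta$-stable exactly when $a>0$.

(b) Since $\xi_0=0$, the argument in (a) shows that the diagonal entry at $\xi_j$ is $-a_j$. The block has trace $-\tau$, which proves necessity.

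For the converse, put $\xi_j=z_j$. Let $b_j$ be the coefficient of $\xi_0$ in row $j$, and let $c_j$ be the coefficient of $\xi_j$ in row $0$. With $g_j=-b_jc_j$, the characteristic polynomial is
$$s\prod_j(s+a_j)+\sum_jg_j\prod_{l\ne j}(s+a_l).$$
By Lagrange interpolation, this equals any prescribed monic real polynomial $p$ of degree $k+1$ whose coefficient of $s^k$ is $\tau$, provided that
$$g_j=p(-a_j)\Big/\prod_{l\ne j}(a_l-a_j).$$
If $\tau>0$, choose $p$ with negative real roots, all different from the $-a_j$. If $\tau=0$, choose $p$ with all roots on the imaginary axis. In either case every $g_j$ is nonzero.

Now choose nonzero $c_j$ with $\sum_jc_jz_j\neq0$, let $h'$ cancel this sum, and set $b_j=-g_j/c_j$. The coefficient of $w_j$ can be chosen to satisfy row $j$, because $w_j\sim(\lambda_0+a_j)z_j$.

(c) The first two equations force the first two diagonal entries to be $-x$ and $-y$. Let $-g$ be the product of the three off-diagonal entries of the block. Its characteristic polynomial is $p(s)=s(s+x)(s+y)+g$, which is Hurwitz exactly when
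$$x,y>0,\qquad 0<g<xy(x+y).\tag{7}$$
Eliminating $\xi_1$ and $\xi_2$ from the equations gives $w\sim p(\mathrm i)z_0$, where
$$p(\mathrm i)=(g-x-y)+\mathrm i(xy-1).$$
Since $w\sim(\mathrm i+t)z_0$, this means that $xy\ne1$ and $g=x+y+t(xy-1)$. Substitution in (7) gives (6).

Conversely, define $g$ by this formula and use the off-diagonal entries $1,1,-g$. Take $\xi_0=z_0$, $\xi_1=(\mathrm i+x)\xi_0$ and $\xi_2=(\mathrm i+y)\xi_1$. Then (7) holds, and $\mathrm i\xi_2+g\xi_0=(xy-1)(\mathrm i+t)z_0\sim w$. ∎

Different nodes use disjoint sets of coefficients. By Lemma 1, a clocked network therefore has a normalized witness with prescribed nonzero values of its non-private sources if and only if every gadget is feasible at these values. The proofs also show that each node pattern contains a Hurwitz matrix, so $\mathcal S\neq\emptyset$.

### C. Definable Relations

A *variable* is a source $z$ together with a meter on $(r_0,z)$. Its value is $x=\kappa(r_0,z)$, which can be any positive number. Since $\lambda_0/(\lambda_0+x)\sim1+x\lambda_0$, we have
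$$\kappa(z,r_1)=1/x.\tag{8}$$
A *literal* is a variable or its reciprocal. We denote literals by capital letters, and existential quantifiers range over $\mathbb R_+$.

**Definition 2.** A relation $R\subseteq\mathbb R_+^m$ is *definable* if, given any $m$ literals, one can add sources and gadgets that can be made simultaneously feasible exactly when the values of these literals lie in $R$.

Definability is preserved by conjunction, by existential quantification, and by replacing an argument with its reciprocal. Suppose that we apply a definition of $R$ to $m$ variables and mark their meters. Lemma 2(a) and invariance under scaling then give
$$\Phi=\operatorname{cone}(R).\tag{9}$$

**Example 1.** Let $\Delta=\Delta_c$, and let $X=\kappa(z,w)$ and $Y=\kappa(z',w')$ be positive. By (5), the star on $(z',w')$ and $(w,z)$ has $(a_1,a_2)=(Y,-X)$. It is feasible exactly when $X<Y$. We call this gadget a *comparison*. Applied to two variables, it gives a network that can lose stabilizability exactly when the second marked node decays faster than the first.

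## IV. Main Results

### A. Universality for the Closed Right Half-Plane

We first obtain addition and multiplication from nodes of order three. The ring bounds a sum from above when $xy<1$ and from below when $xy>1$. The main task is to obtain both bounds for all arguments.

**Lemma 3.** Let $\Delta=\Delta_c$. The relations
$$X+Y<Z,\qquad Z<X+Y,\qquad XY<Z,\qquad Z<XY$$
are definable using nodes of order at most three.

**Proof.** *Step 1: three relations from one ring.* Take new variables $x,t$ with sources $z_1,w$, a new source $z_2$, and a ring on $(r_0,z_1,z_2,w)$. The number $y=\kappa(z_1,z_2)$ can be prescribed through $z_2$. By Lemma 2(c), the ring is feasible exactly when $y>0$ and one of the following holds:
$$xy>1\ \text{ and }\ t<x+y;\qquad\quad xy<1\ \text{ and }\ x+y<t<\frac{x+y}{1-xy}.\tag{10}$$
Moreover, $z_2\sim(\mathrm i+x)(\mathrm i+y)$, so
$$\kappa(z_2,r_0)=c(x,y):=\frac{1-xy}{x+y}.$$
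The function $c$ is strictly decreasing in each argument on $\mathbb R_+^2$.

Each of the following relations is defined by a new ring of this kind and the listed comparisons.

| Relation | Meaning | Comparisons |
|---|---|---|
| $R_1(X,Y,Z)$ | $XY<1,\ X+Y<Z$ | $y<1/x,\ X<x,\ Y<y,\ t<Z$ |
| $R_2(X,Y,Z)$ | $XY>1,\ Z<X+Y$ | $1/x<y,\ x<X,\ y<Y,\ Z<t$ |
| $R_3(X,Y,Z)$ | $XY<1,\ c(X,Y)<Z$ | $X<1/Y,\ x<X,\ y<Y,\ c(x,y)<Z$ |

In the first two rows, the comparisons imply the stated meaning by (10). In the third row they imply it by monotonicity of $c$, and the first three comparisons ensure that $c(x,y)>0$.

Conversely, assume the stated meaning and choose $x,y$ sufficiently close to $X,Y$ on the indicated side. Choose $t$ slightly above $x+y$ in the first and third rows, and slightly below $x+y$ in the second. Then (10) and all comparisons hold.

*Step 2: reversing the bound.* Let $R_4(X,Y,Z)$ mean that $XY>1$ and $X+Y<Z$. We claim that $R_4(X,Y,Z)$ is equivalent to
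$$\exists\,C,P:\quad R_3(1/X,1/Y,C),\quad R_1(1/X,1/Y,1/P),\quad R_1(C,1/Z,P).\tag{11}$$
The first two conditions say that $XY>1$ and
$$C>\frac{XY-1}{X+Y},\qquad P<\frac{XY}{X+Y}.\tag{12}$$
The third then gives $1/Z<P-C<1/(X+Y)$, so $X+Y<Z$.

Conversely, assume $R_4(X,Y,Z)$ and choose $C,P$ sufficiently close to their bounds in (12). Then $C+1/Z<P$. Also $C/Z<1$, because $(XY-1)/(X+Y)^2<1$. Hence (11) holds.

*Step 3: unrestricted sums.* Adding a large number $L$ to both sides removes the restrictions on products:
$$X+Y<Z\iff\exists\,L,S,T:\ R_4(X,L,S),\ R_4(S,Y,T),\ R_2(Z,L,T),$$
$$Z<X+Y\iff\exists\,L,S,T:\ R_2(X,L,S),\ R_2(S,Y,T),\ R_4(Z,L,T).$$
From right to left, one chains the inequalities and cancels $L$. From left to right, one takes $L$ large, $S$ close to $X+L$, and $T$ close to $S+Y$.

*Step 4: products.* We use the following form of Hua's identity:
$$\frac1{X+U}+\frac1{X+V}-\frac1X=\frac{X^2-UV}{X(X+U)(X+V)}.\tag{13}$$
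It shows that
$$X^2<UV\iff\exists\,S,T:\quad S<X+U,\quad T<X+V,\quad \frac1S+\frac1T<\frac1X.$$
Reversing all inequalities defines $X^2>UV$. The relation $XY<UV$ is then defined by $\exists\,G:\ XY<G^2<UV$. Finally,
$$XY<Z\iff\exists\,U:\ U<1/U,\ XY<UZ,$$
$$Z<XY\iff\exists\,U:\ 1/U<U,\ UZ<XY.$$
Besides the clock and scalar nodes, only rings and stars with $k=2$ have been used. ∎

**Theorem 1.** Let $\Delta=\Delta_c$. From a strict circuit system $\Sigma$, one can construct in polynomial time a network with
$$\Phi=\operatorname{cone}(\operatorname{Sol}(\Sigma)).$$
Its pattern is zero/nonzero with $O(|\Sigma|)$ nonzero entries. Its nodes have order at most three, and its control nodes are scalar.

**Proof.** Introduce a variable for each input $x_j$, and two variables $G^-,G^+$ for each gate $G$. Using Example 1 and Lemma 3, require the following.

- If $G$ is the input $x_j$, then $G^-<x_j<G^+$.
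- If $G$ is the constant $1$, then $G^-<1/G^-$ and $1/G^+<G^+$.
- If $G=P\circ Q$ with $\circ\in\{+,\times\}$, then $G^-<P^-\circ Q^-$ and $P^+\circ Q^+<G^+$.
- For each condition $P<Q$ of $\Sigma$, require $P^+<Q^-$.

Addition and multiplication are increasing on $\mathbb R_+$. By induction, the requirements imply $G^-<G(x)<G^+$ for every gate, and hence $x\in\operatorname{Sol}(\Sigma)$.

Conversely, by continuity, the first three kinds of requirements can be met with all $G^\pm$ arbitrarily close to $G(x)$. If $x\in\operatorname{Sol}(\Sigma)$, the fourth kind then holds as well.

Thus $\operatorname{Sol}(\Sigma)$ is definable, at constant cost per gate and condition. The theorem follows from (9). ∎

The *spread* of a matrix is the largest ratio between the absolute values of two of its nonzero entries.

**Corollary 1.** Consider zero/nonzero patterns with Hurwitz nodes of order at most three.

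(a) For every $k\ge1$, there is a network with $O(k)$ nonzero entries that is not strongly structurally stabilizable, although $(A,B)$ is stabilizable for every $A\in\mathcal S$ of spread at most $2^{2^k}$.

(b) Every such network with $e$ nonzero entries that is not strongly structurally stabilizable has a witness of spread at most $2^{2^{O(e)}}$.

**Proof.** (a) The number $2^{2^k}$ is obtained from $1+1$ by $k$ squarings. Apply Theorem 1 to the single condition $2^{2^k}x_1<x_2$.

(b) We use the following bound [17, Ch. 13]. A nonempty subset of $\mathbb R^v$ defined by sign conditions on integer polynomials of degree at most $d\ge2$, with coefficients of bit size at most $b$, contains a point of norm at most $2^{bd^{O(v)}}$.

Take as unknowns the $e$ nonzero entries, their reciprocals, and the real and imaginary parts of $\lambda$ and $\nu$. Hurwitz blocks are nonsingular, so $N\le e$ and there are $O(e)$ unknowns. By the Routh–Hurwitz criterion, witnesses are described by polynomials of bounded degree with bounded coefficients. The cited result bounds both the entries and their reciprocals. ∎

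### B. Universality for the Open Right Half-Plane

The uncontrollable modes in Theorem 1 lie on the imaginary axis. For $\Delta_o$ they grow exponentially. The inequalities supplied by the stars are now weak, which allows exact equations.

**Lemma 4.** Let $\Delta=\Delta_o$. The relations
$$X=1,\qquad X+Y=Z,\qquad XY=Z,\qquad X=Y,\qquad X<Y$$
are definable using nodes of order at most four.

**Proof.** Here $\lambda_0^2=\lambda_0-1$ and $\lambda_0^3=-1$. For a variable $x$ with source $z$,
$$z/r_2\sim\lambda_0(\lambda_0+x)=(1+x)\lambda_0-1.$$
Thus $\kappa(r_2,z)=-1/(1+x)$, and (5) gives $\kappa(z,r_2)=-1/(1+1/x)$. Together with (5) and (8), this shows that for every literal $X$, each of the numbers
$$X,\qquad -1-X,\qquad -\frac1{1+X}$$
is the value of $\kappa$ on a pair of signals.

By Lemma 2(b), stars with $k=2$ define
$$X\ge Y+1\qquad\text{and}\qquad X\ge\frac1{1+Y}.\tag{14}$$
Stars with $k=3$ give
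$$X+Y\ge Z+1\qquad\text{and}\qquad Z\ge X+Y+2.\tag{15}$$
Each inequality in (15) is necessary for feasibility of its star, and it is sufficient when $X\ne Y$.

*Step 1: constants.* Let $\varphi=(1+\sqrt5)/2$. The two conditions
$$G\ge\frac1G+1,\qquad \frac1G\ge\frac1{1+1/G}$$
have the form (14) and together say that $G=\varphi$. The condition $1/H\ge G+1$ then says that $H\le2-\varphi$. In particular, $H\neq G$. Adding the condition $G+H\ge U+1$ and quantifying over $G$ and $H$ therefore defines $U\le1$.

Applying this relation to both $U$ and $1/U$ defines $U=1$. With $U=1$, the condition $1/V\ge1/(1+U)$ defines $V\le2$.

*Step 2: adding one.* The conditions
$$M\ge L+1,\qquad V\le2,\qquad L+V\ge M+1$$
force $M=L+1$. When $M=L+1$ and $L>2$, their gadgets are feasible with $V=2$.

*Step 3: sums.* Given $X,L,S$, use Step 2 three times to introduce $L'=L+1$ and $S''=S+2$. Require
$$X+L'\ge S+1,\qquad S''\ge X+L+2,$$
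and call the resulting relation $E(X,L,S)$. It forces $S=X+L$, and it holds whenever $S=X+L$ and $L>\max\{X,2\}$. Choosing $L$ large shows that
$$X+Y=Z\iff\exists\,L,S,T:\quad E(X,L,S),\quad E(Y,S,T),\quad E(Z,L,T).$$

*Step 4: the remaining relations.* By (13), sums and reciprocals define $X^2=UV$. Hence $XY=Z$ is defined by $\exists\,W,U:\ U=1,\ W^2=XY,\ W^2=UZ$. The relation $X=Y$ is $X\cdot1=Y$, and $X<Y$ is $\exists\,W:\ X+W=Y$. ∎

**Theorem 2.** Let $\Delta=\Delta_o$.

(a) From any circuit system $\Sigma$, one can construct in polynomial time a network with $\Phi=\operatorname{cone}(\operatorname{Sol}(\Sigma))$. Its pattern is zero/nonzero with $O(|\Sigma|)$ nonzero entries. Its nodes have order at most four, and its control nodes are scalar.

(b) A subset of $\mathbb R_+^m$ is the failure cone of a network with nodes of order at most four if and only if it is a semialgebraic cone.

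**Proof.** (a) Introduce one variable for each gate, express the gates and conditions by Lemma 4, and apply (9).

(b) Every failure cone is a cone by scaling, and it is semialgebraic by the Tarski–Seidenberg theorem.

Conversely, write a semialgebraic cone $K\subseteq\mathbb R_+^m$ as a finite union of sets $\{x\in\mathbb R_+^m:p_j(x)=0,\ q_{jl}(x)>0\text{ for all }l\}$. A positive vector $x$ lies in $K$ exactly when there are positive numbers $y_{jl}$ with
$$\prod_j\Big(p_j(x)^2+\sum_l\big(q_{jl}(x)-y_{jl}\big)^2\Big)=0.$$
Expand the product, move the negative terms to the right, and add $1$ to both sides. The result is a condition $P=Q$ on a positive circuit. Apply (a), marking only the meters of $x_1,\dots,x_m$. ∎

**Corollary 2.** For every positive real algebraic number $\alpha$, there is a network with nodes of order at most four that is not $\Delta_o$-SSC, and in which every witness satisfies $F_{22}/F_{11}=\alpha$.

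**Proof.** The ray $\{x\in\mathbb R_+^2:x_2=\alpha x_1\}$ is described by the minimal polynomial of $\alpha$ and a rational isolating interval. Apply Theorem 2(b). ∎

**Example 2.** Take the condition $x_2^3=2x_1^3$. In the resulting network, all exponentially growing modes are controllable for every $A\in\mathcal S$ with rational entries. Nevertheless, some real $A\in\mathcal S$ has an uncontrollable growing mode.

### C. Complexity and the Least Node Order

The constructions rely on a node that excludes real uncontrollable modes in $\Delta$ while allowing non-real ones. The following elementary argument shows that smaller nodes cannot do this.

**Proposition 2.** Suppose that all nodes have order at most two, or that $\Delta=\Delta_o$ and all nodes have order at most three. If the network has a witness, then it has one with $\lambda\in\{0,1\}$ and $\nu\in\{0,1\}^N$.

**Proof.** A witness with real $\lambda$ is brought to this form by taking the real or imaginary part of $\nu$, scaling $F$, and applying a diagonal similarity. Hence let $\lambda$ be non-real.

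Fix a node, with block $M$ of $F$ and subvector $\xi$ of $\nu$. Let $S$ be the support of $\xi$, and let $R$ be the set of positions where the *residual* $(\lambda I-M)\xi$ vanishes.

*Claim:* There are a $\Delta$-stable $M'$ with the same zero entries as $M$, and a real vector $\xi'$ with support $S$, such that $(I-M')\xi'$ vanishes exactly on $R$.

Let $\rho_s(R,S)$ be the rank of the submatrix of $sI-M$ with rows $R$ and columns $S$. A real or complex vector space is not a finite union of proper subspaces. Therefore a vector with support $S$ whose image under $sI-M$ vanishes exactly on $R$ exists if and only if
$$\rho_s(R,S\setminus\{j\})\ge\rho_s(R,S)\ \ (j\in S),\qquad \rho_s(R\cup\{k\},S)>\rho_s(R,S)\ \ (k\notin R).\tag{16}$$
If $s$ is real, the vector can be taken real. For large real $s$, each of these ranks attains its maximum over $s\in\mathbb C$. If $\rho_\lambda(R,S)$ is also maximal, then (16) passes from $\lambda$ to such an $s$, and $M'=M/s$ proves the claim.

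Otherwise, take a minor of largest size within rows $R$ and columns $S$ that is not identically zero. It vanishes at the non-real number $\lambda$, so it has degree at least two. It is not $\det(sI-M)$, since $M$ is $\Delta$-stable. Hence $M$ has order three, $\Delta=\Delta_o$, and the minor is principal of size two, say on $\{1,2\}$. Moreover, $\rho_\lambda(R,S)\le1$. Every $2\times3$ or $3\times2$ submatrix of the invertible matrix $\lambda I-M$ has rank two, so $R=S=\{1,2\}$.

The leading $2\times2$ block of $M$ thus has eigenvalues $\lambda$ and $\bar\lambda$. Its off-diagonal entries are nonzero and its trace is positive, so we may assume that $M_{11}\neq0$. Since $\operatorname{tr}M\le0$, also $M_{33}\ne0$. Since $\lambda$ is not an eigenvalue of $M$, we have $M_{j3}M_{3k}\ne0$ for some $j,k\in\{1,2\}$.

Consider matrices with leading block $\begin{pmatrix}-u&1\\-v&0\end{pmatrix}$, last diagonal entry $-a$, and further nonzero entries only at $(j,3)$ and $(3,k)$. Their characteristic polynomials are
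$$(s+a)(s^2+us+v)+g\,q(s),$$
where $g\neq0$ is arbitrary and $q$ is given below. We choose the parameters as follows.

| Case | $q(s)$ | $(u,v,a,g)$ | Characteristic polynomial |
|---|---|---|---|
| $j\ne k$ | $1$ | $(2,-1,1,2)$ | $s^3+3s^2+s+1$ |
| $j=k=2$ | $s+u$ | $(2,-1,1,1)$ | $s^3+3s^2+2s+1$ |
| $j=k=1$ | $s$ | $(-3,2,4,19)$ | $s^3+s^2+9s+8$ |

In each case the matrix is Hurwitz, and its leading block has a simple positive eigenvalue. Both properties persist when the remaining nonzero positions of $M$ are filled with small numbers. Scale the resulting matrix so that this eigenvalue is $1$, and call it $M'$. The corresponding eigenvector of the leading block has two nonzero entries. Extend it by a zero to obtain $\xi'$. Then $(I-M')\xi'$ vanishes in the first two positions. It does not vanish in the third, because $M'$ is Hurwitz. This proves the claim.

Apply the claim to every node. In each row of the original equation $F\nu=\lambda\nu$, the terms from other nodes sum to the residual. At least one of these terms is nonzero if the residual is nonzero. None or at least two are nonzero if the residual is zero. Their coefficients can therefore be replaced by nonzero real numbers that produce the new residual. The support of $\nu$ is unchanged, so we obtain a witness with $\lambda=1$. ∎

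**Theorem 3.** Fix $d$. Consider the problem of deciding whether a given network with $\Delta$-stable nodes of order at most $d$, and a given set of control nodes, is $\Delta$-SSC.

(a) For $\Delta_c$, the problem is in coNP if $d\le2$ and is $\forall\mathbb R$-complete if $d\ge3$.

(b) For $\Delta_o$, the problem is in coNP if $d\le3$ and is $\forall\mathbb R$-complete if $d\ge4$.

Hardness holds for zero/nonzero patterns with scalar control nodes and $\mathcal S\neq\emptyset$.

**Proof.** By the Tarski–Seidenberg theorem, $\Delta$-stability of a block of order at most $d$ is expressed by one of finitely many fixed quantifier-free formulas. The existence of a witness is thus an existential sentence of polynomial size, and the problem lies in $\forall\mathbb R$.

For hardness, take an instance of Proposition 1. The points $(x_j,y_j)$ may be translated into the positive quadrant. A triple $(j,k,l)$ is counterclockwise exactly when
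$$x_ky_j+x_ly_k+x_jy_l<x_jy_k+x_ky_l+x_ly_j .$$
These conditions form a strict circuit system $\Sigma$. The network supplied by Theorem 1 or Theorem 2 is $\Delta$-SSC if and only if $\operatorname{Sol}(\Sigma)=\emptyset$.

For the smaller orders, Proposition 2 allows us to use $\lambda\in\{0,1\}\cap\Delta$ and a nonzero $\nu\in\{0,1\}^N$ vanishing on the control nodes as a certificate of failure. In each row, the possible sums of the terms from other nodes form one of the sets $\{0\}$, $\mathbb R\setminus\{0\}$ and $\mathbb R$. This set can be read off from $\nu$ and the pattern. Whether a node has a $\Delta$-stable block with residuals in these sets is one of finitely many fixed questions. Hence the certificate can be checked in polynomial time. ∎

### D. Comparison to Existing Results

The coloring condition of [1, Theorem 1] is checked in polynomial time. When it fails for a network of stable scalar nodes, the nodes left white certify the loss of stabilizability [1, Theorem 2]. Theorem 3 limits both features at order three. No polynomial-time refinement of the coloring rule is exact unless $\mathrm P=\exists\mathbb R$. Furthermore, no family of obstructions of polynomial size, verifiable in polynomial time, accounts for all failures unless $\mathrm{NP}=\exists\mathbb R$. A coNP-hardness result would not give this second conclusion.

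It is suggested in [1] that splitting the spectrum into more regions gives less conservative conditions. Splitting the set of modes to be tested does not remove the present difficulty. By Lemma 1 and scaling, it is already $\exists\mathbb R$-hard to decide whether the single number $\mathrm i$ can be an uncontrollable eigenvalue of a network of Hurwitz nodes.

The difficulty is also unrelated to large eigenspaces, which are bounded in [1, Proposition 2]. Apart from self-loops, the only directed cycle among the nodes of a clocked network joins the clock and $h$. An eigenvector of $F$ for $\lambda\in\Delta$ that vanishes at $h$ must therefore vanish everywhere. Every such eigenvalue has geometric multiplicity one.

Finally, if the assumption of stable nodes is dropped, strong structural stabilizability of the same patterns is decided in polynomial time by [5]. The hardness therefore comes from the spectral information on the nodes.

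## V. Conclusions

For networks of Hurwitz nodes of order at most three, strong structural stabilizability is $\forall\mathbb R$-complete, and its failure may require doubly exponential weight ratios. For the open right half-plane, nodes of order at most four realize every semialgebraic failure cone, including cones without rational points. Neither order can be lowered in the completeness results unless $\exists\mathbb R=\mathrm{NP}$. The constructions use many control nodes, and we have not determined the complexity when their number is fixed.
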